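Claude

*Autonomous unpublished manuscript*

90C05

# A RESCALING METHOD FOR LINEAR PROGRAMMING WITH BIT COST QUASI-LINEAR IN THE PRECISION

Let Karmarkar's canonical problem be given in an orthonormal basis, with $n$ inequalities and $d$ variables, and let $w$ be any constant above the exponent of matrix multiplication. We reach relative error $2^{-L}$ in $\tilde O(nd^{w-1}L)$ *bit* operations with high probability, and in $\tilde O(n^2d^{w-2}L)$ bit operations deterministically. The same bounds hold for solving exactly any linear program with integer data and $n\geqslant d$ inequalities, when $n$ and all subdeterminants of the data are at most $2^L$.

## 0. INTRODUCTION

Wu and Wu [1] reduced Karmarkar's problem to $n$ inequalities in $d$ variables and showed that the ellipsoid method gains $L$ bits of accuracy in $O(d^2L)$ iterations. This amounts to $O(nd^3L)$ arithmetic operations. Randomised methods now need only $\tilde O((nd+d^{2.5})L)$ operations [3], or $n^{\omega+o(1)}L$ operations [4], where $\omega$ is the exponent of matrix multiplication.

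These are counts of operations on real numbers. The linear systems involved can have condition numbers exponential in $L$. With numbers of $L$ bits the cost becomes quadratic in $L$, as it already was in Karmarkar's bound [2]. The finite-precision bounds of Ghiadri, Peng and Vempala [5] for fast solvers also contain two factors of order $L$. The recent strongly polynomial algorithm of [6] has an operation count free of $L$, but that count is $O(nd^2+d^{50})$.

We remove one factor $L$. Up to logarithms, our randomised bound is the cost of a single product of an $n\times d$ and a $d\times d$ matrix with $L$-bit entries, computed in square blocks. For $n=O(d)$ the deterministic bound is the same. For example, when $n=O(d)$ and the data are integers of $O(\log n)$ bits, the bit cost of an exact solution falls from about $n^{\omega+2}$ to about $n^{\omega+1}$.

The gain concerns bit operations. If $n$ is large and $L<d^{w-2}$, the count in [3], multiplied by $L$, can still be smaller than our bound.

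The method keeps the problem well conditioned by transformations with short entries, each determined by the leading bits of the current data. These are combined by the recursion used for greatest common divisors by Knuth and Schönhage, following Lehmer [7, 8], and for lattice reduction in [9]. Iterative refinement [10] has a similar aim, but it leaves the constraint matrix, and hence its conditioning, unchanged.

Our long step is an averaged, fixed-precision variant of the step of Jiang, Kyng and Zöcklein [4]. From them we take the use of one projection for the whole step, and mirror descent in which large coordinates are updated more often. Sketching over dyadic intervals comes from [11, 12], and the final rounding from [13].

## 1. KARMARKAR'S PROBLEM AND EQUIVALENT TABLEAUX

Write $e$ for the vector of ones. Karmarkar's problem is

$$(\overline P)\qquad \min\{\overline c^T\overline x\mid \overline A\overline x=0,\ e^T\overline x=n,\ \overline x\geqslant0\},$$

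where $\overline A$ is $m\times n$ of rank $m$ and $\overline Ae=0$. Put $d=n-m-1$. Let the columns of $A$ be a basis of the solutions of $\overline A\overline x=0$, $e^T\overline x=0$, and let $c=A^T\overline c$. As in [1], the substitution $\overline x=e+Ax$ gives

$$(P)\qquad \min\{c^Tx\mid x\in R\},\qquad R=\{x\mid Ax\geqslant-e\}.$$

We take $(P)$ as the input, and set $\Gamma=\max_i\overline c_i-\min_i\overline c_i$.

ASSUMPTIONS.

1. $d\geqslant1$ and $\Gamma>0$.
2. The singular values of $A$ lie in $[1/\kappa,1]$ for a known $\kappa$. The orthonormal basis of [1] has $\kappa=1$.
3. Each entry of $A$ and $c/\Gamma$ can be read to $q$ binary places in $\tilde O(q)$ bit operations.

Bit operations are counted on a random access machine with logarithmic cost. The symbol $\tilde O$ hides powers of the logarithms of $n$, of iteration counts and of bit lengths. Unmarked norms are Euclidean or spectral.

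Fix $w$ with $\omega<w\leqslant3$. Two $d\times d$ matrices of $q$-bit integers can be multiplied in $\tilde O(d^wq)$ bit operations. Indeed, recursive use of a fixed rational bilinear scheme, with denominators cleared, lengthens the numbers by only $O(\log d)$ bits, and integer multiplication takes quasi-linear time [16].

A *tableau* $(A,b,c)$ stands for the problem $\min\{c^Tx\mid b+Ax\geqslant0\}$. Call it *centred* if $1/2\leqslant b_i\leqslant2$ for all $i$ and there is a vector $\lambda$ with

$$A^T\lambda=c,\qquad \lambda_ib_i\geqslant\tfrac14\ \text{ for all }i,\qquad \lambda^Tb\leqslant4n.\tag{1}$$

Then $\lambda_i\geqslant1/8$ and $\|\lambda\|_1\leqslant8n$. The algorithm never needs to know $\lambda$. Since $A^Te=0$, the tableau $(A,e,c/\Gamma)$ of $(P)$ is centred: take $\lambda_i=1+(\overline c_i-\min_j\overline c_j)/\Gamma$.

A *move* $(E,\gamma,U,z)$ consists of a positive diagonal matrix, a positive number, an invertible $d\times d$ matrix and a vector. It acts linearly on tableaux by

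$$(A,b,c)\longmapsto\bigl(EAU,\ E(b+Az),\ \gamma U^Tc\bigr).$$

Thus it substitutes $x=z+Ux'$ and rescales the rows and the objective. Two successive moves have the composite

$$(E_2E_1,\ \gamma_2\gamma_1,\ U_1U_2,\ z_1+U_1z_2).\tag{2}$$

A move $(I,1,U,0)$ takes centred tableaux to centred tableaux.

## 2. RESCALING METHOD FOR PROBLEM (P)

Let $T$ be the least power of two with $T\geqslant64\ln(20n)$, and $N$ the least power of two with $N\geqslant500nT^2$. Put

$$h=T/N,\qquad \delta=1/(4+4\log_2N).$$

Let $\varepsilon$ be a power of two of order $n^{-C}$, where $C$ is a sufficiently large absolute constant.

From now on $(A,b,c)$ denotes the *current* tableau, the exact result of the moves made so far. It is never computed in full. We use only approximations $\tilde A,\tilde b,\tilde c$, whose entries are multiples of $\varepsilon$ with error at most $\varepsilon$. Lemma 4 will supply them.

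An *orthogonalising move* is the Newton–Schulz step $(I,1,U,0)$ with $U=(3I-\tilde A^T\tilde A)/2$.

LONG STEP. Set $y_0=0\in\mathbb R^n$. For $j=0,\dots,N-1$ do the following.

(a) If $j=0$, *refresh* every index. If $j\geqslant1$, refresh $i$ when one of these conditions holds:

- (R1) $(j-j_i)h\,\tilde p_{j-1,i}\geqslant1/12$, where $j_i$ is the step of its last refresh;
- (R2) $|y_{j,i}-y_{j-2^\ell,i}|\geqslant\delta$ for some $\ell\geqslant0$ such that $2^\ell$ divides $j$.

Put $\overline y_{j,i}=y_{j,i}$ for the refreshed indices, and $\overline y_{j,i}=\overline y_{j-1,i}$ for the others.

(b) Define componentwise $u_j=\exp(\overline y_j)$, $v_j=\exp(-\overline y_j)$ and $p_j=u_j+v_j$. Approximate $u_j,v_j$ from above, within $2\varepsilon$, by vectors $\tilde u_j,\tilde v_j$ of multiples of $\varepsilon$. Only refreshed components are recomputed. Put $\tilde p_j=\tilde u_j+\tilde v_j$.

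(c) Set, without rounding,

$$z_j=\tilde A^T(\tilde p_j-\tilde b)-\tilde c,\qquad r_j=\tilde b+\tilde Az_j-\tilde u_j,\qquad y_{j+1}=y_j+hr_j.$$

The output is $z=\frac1{2N}\sum_{j<N}z_j$.

ALGORITHM.

Step 1. Start from the tableau of $(P)$ and make $O(\log(n\kappa))$ orthogonalising moves.

Step 2. Find $z$ by the long step. Choose powers of two $E_{ii}$ with $2/3\leqslant E_{ii}(\tilde b+\tilde Az)_i<4/3$, and make the move $(E,\,3/2,\,I/32,\,z)$.

Step 3. Make $O(\log n)$ orthogonalising moves and go back to Step 2.

The numbers of orthogonalising moves are those required by Lemma 1. After $k$ executions of Step 2, the iterate $x_k$ is the fourth component of the composite of all the moves.

## 3. MAIN THEOREM AND LEMMAS

MAIN THEOREM. *Under Assumptions 1–3, let $l^*$ be the optimal value of $(P)$. For every $k\geqslant1$ we have $x_k\in R$, and the objective of $(P)$ satisfies*

$$c^Tx_k-l^*\leqslant4n\Bigl(\max_i\overline c_i-\min_i\overline c_i\Bigr)\Bigl(\frac23\Bigr)^k.$$

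*The point $x_k$ can be computed*

(i) *deterministically in $\tilde O\bigl(n^2d^{w-2}(k+\log\kappa)\bigr)$ bit operations;*

(ii) *with probability at least $1-1/n$ in $\tilde O\bigl(nd^{w-1}(k+\log\kappa)\bigr)$ bit operations.*

*In particular, the error is at most $2^{-L}$ once $k\geqslant2L+2\log_2(4n\Gamma)$.*

The next statement needs neither a canonical form nor a starting point.

COROLLARY. *Consider $\min\{c^Tx\mid Ax\geqslant b\}$ with integer data, $d$ variables and $n\geqslant d$ inequalities. Suppose an integer $L\geqslant1$ is given such that $n$ and the absolute values of all minors of $\begin{pmatrix}A&b\\c^T&0\end{pmatrix}$ are at most $2^L$. Then one can find an exact optimal solution, or decide that the problem is infeasible or unbounded, deterministically in $\tilde O(n^2d^{w-2}L)$ bit operations. With probability at least $1-1/n$, this can be done in $\tilde O(nd^{w-1}L)$ bit operations.*

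Two lemmas establish convergence, and two more bound the cost.

LEMMA 1. *If the singular values of $A$ lie in $[1/\kappa',1]$, then $O(\log(n\kappa'))$ orthogonalising moves bring them within $12n\varepsilon$ of $1$. Throughout, $\|A\|\leqslant1.1$ and the matrices $U$ are invertible.*

PROOF: Put $\varepsilon'=3n\varepsilon$ and suppose $\|A\|\leqslant1.1$. Then $\|\tilde A^T\tilde A-A^TA\|\leqslant\varepsilon'$. The eigenvalues of $U_0=(3I-A^TA)/2$ exceed $1/2$, so $U=U_0(I+F)$ with $\|F\|\leqslant\varepsilon'$.

The singular values of $AU_0$ are $\varphi(\sigma)=\sigma(3-\sigma^2)/2\leqslant1$, where $\sigma$ runs over those of $A$. Hence the singular values of $AU$ lie between $(1-\varepsilon')\min\varphi(\sigma)$ and $1+\varepsilon'$. We have $\varphi(\sigma)\geqslant11\sigma/8$ for $\sigma\leqslant1/2$, and

$$1-\varphi(\sigma)=\tfrac12(1-\sigma)^2(2+\sigma)\leqslant\tfrac58|1-\sigma|\qquad(1/2\leqslant\sigma\leqslant1.1).$$

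The least singular value therefore reaches $1/2$ in $O(1+\log\kappa')$ moves. After that, each move replaces the largest distance $\rho$ from $1$ by at most $5\rho/8+\varepsilon'$. Another $O(\log n)$ moves give $\rho\leqslant4\varepsilon'$. $\square$

LEMMA 2. *Let the tableau be centred, with the singular values of $A$ within $12n\varepsilon$ of $1$. Then all numbers in the long step have $O(\log n)$ bits, and*

$$h\sum_{j<N}\|r_j\|^2\leqslant12nT,\qquad h\sum_{j<N}\|p_j\|_1\leqslant48nT.\tag{3}$$

*The vector $s^+=b+Az$ satisfies $1/8\leqslant s_i^+\leqslant25nT$, and there is a $\lambda^+$ with*

$$A^T\lambda^+=c,\qquad s_i^+\lambda_i^+\geqslant\tfrac14,\qquad (s^+)^T\lambda^+\leqslant\tfrac83n.$$

PROOF: We first observe that

$$\|y_j-\overline y_j\|_\infty\leqslant1/2.\tag{4}$$

The interval from the last refresh of $i$ to step $j$ is a union of at most $2+2\log_2N$ aligned dyadic intervals. By (R2), component $i$ changes by less than $\delta$ across each of them.

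Let $V(y)=\sum_i2\cosh y_i$, so that $V\geqslant V(0)=2n$. We prove by induction that $V(y_j)\leqslant12nT$. Suppose this holds for all $j\leqslant J$, where $J<N$. By (4), $\|p_j\|_1\leqslant20nT$ for these $j$.

Let $P$ be the orthogonal projection onto the range of $A$. With $\lambda$ as in (1), define

$$s_j=b+Az_j,\qquad \lambda_j=\lambda+(I-P)(p_j-b-\lambda),\qquad g_j=s_j^T\lambda_j.$$

In this proof the subscript $j$ always denotes a step. We have $A^T\lambda_j=c$. Since $s_j-b$ is orthogonal to $\lambda_j-\lambda$,

$$g_j=\lambda^Ts_j+b^T\lambda_j-\lambda^Tb.\tag{5}$$

If all approximations were exact and $A^TA=I$, we would have

$$Az_j=P(p_j-b-\lambda),\qquad s_j=u_j+r_j,\qquad \lambda_j=v_j-r_j.\tag{6}$$

In general $\|AA^T-P\|=O(n\varepsilon)$, and all the vectors involved are bounded by a fixed polynomial in $n$. So (6) holds up to errors of norm $n^{O(1)}\varepsilon$, with an exponent independent of $C$.

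Choose $C$ so large that these errors are at most $1/16$, that $\|z_j\|\leqslant22nT$ and $\|r_j\|\leqslant50nT$, and that

$$g_j\leqslant n-r_j^T(u_j-v_j)-\|r_j\|^2+\tfrac14,\tag{7}$$

$$g_j\geqslant\tfrac18\|p_j\|_1+(\lambda-b)^Tr_j-4n-\tfrac14.\tag{8}$$

Here (7) follows from (6) and $u_j^Tv_j=n$. For (8), insert (6) in (5) and use that all components of $\lambda$ and $b$ are at least $1/8$.

For $jh\leqslant\tau<(j+1)h$ put $y(\tau)=y_j+(\tau-jh)r_j$. Regard $r,\overline y,u,v,p,g$ as step functions of $\tau$. Since $h\leqslant1/(500nT)$, we have $\|y-\overline y\|_\infty\leqslant1$ and $h\tilde p_{j,i}\leqslant1/12$ up to time $\tau_1=(J+1)h$.

Let $H\subset[0,\tau_1]$ run from a refresh of $i$ to the next one, or to $\tau_1$. Rule (R1) gives $p_i|H|\leqslant1/6$. On $H$, the mean value theorem gives

$$|2\sinh y_i-(u_i-v_i)|\leqslant3p_i|y_i-\overline y_i|\leqslant3p_i\int_H|r_i|.$$

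By the Cauchy–Schwarz inequality,

$$\int_H|r_i|\,|2\sinh y_i-(u_i-v_i)|\leqslant3p_i|H|\int_Hr_i^2\leqslant\frac12\int_Hr_i^2.$$

Now $dV(y)/d\tau=\sum_i2r_i\sinh y_i$. Summing over all $i$ and $H$ and using (7), we obtain

$$V(y_{J+1})-2n+\frac12\int_0^{\tau_1}\|r\|^2+\int_0^{\tau_1}g\leqslant\bigl(n+\tfrac14\bigr)\tau_1.\tag{9}$$

Write $V$ for $V(y_{J+1})$. We have $\int_0^{\tau_1}r=y_{J+1}$, $\|y_{J+1}\|_\infty\leqslant\ln V$ and $\|\lambda-b\|_1\leqslant10n$. Hence

$$\Bigl|\int_0^{\tau_1}(\lambda-b)^Tr\Bigr|\leqslant10n\ln V\leqslant\frac V2+10n\ln(20n)-10n.$$

Together with (8) and (9), this yields

$$\frac V2+\frac12\int_0^{\tau_1}\|r\|^2+\frac18\int_0^{\tau_1}\|p\|_1\leqslant\bigl(5n+\tfrac12\bigr)T+10n\ln(20n)\leqslant6nT.$$

This completes the induction and proves (3). The computed vectors are polynomially bounded and their entries are multiples of $\varepsilon^3/(2N)$, so they have $O(\log n)$ bits.

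Let a hat denote the average over $0\leqslant j<N$. Then $s^+=(b+\hat s)/2$. Put $\lambda^+=(\lambda+\hat\lambda)/2$, so that $A^T\lambda^+=c$. By the choice of $T$,

$$\|\hat r\|_\infty=\|y_N\|_\infty/T\leqslant\ln(12nT)/T\leqslant1/16.$$

Thus (6) gives $\hat s\geqslant\hat u-e/8$ and $\hat\lambda\geqslant\hat v-e/8$, and therefore

$$s^+\geqslant\tfrac12\hat u+\tfrac3{16}e,\qquad \lambda^+\geqslant\tfrac12\hat v.$$

The Cauchy–Schwarz inequality gives $\hat u_i\hat v_i\geqslant1$, which proves both lower bounds. The upper bound on $s^+$ follows from $\|z\|\leqslant11nT$.

Finally, (9) at $\tau_1=T$ gives $\hat g\leqslant n+1/4$. Identity (5) also holds for the pair $(s^+,\lambda^+)$, so

$$(s^+)^T\lambda^+=\tfrac12(\lambda^Tb+\hat g)\leqslant\tfrac12\bigl(5n+\tfrac14\bigr)\leqslant\tfrac83n.\qquad\square$$

LEMMA 3. *Under the hypotheses of Lemma 2, the output of the long step can be computed from $\tilde A,\tilde b,\tilde c$ deterministically in $\tilde O(n^2d^{w-2})$ bit operations. It can also be computed in $\tilde O(nd)$ bit operations with probability at least $1-1/(nk)$.*

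PROOF: Every arithmetic operation below, and every approximation of an exponential, costs $\tilde O(1)$ bit operations.

By (3), rule (R1) causes at most $12h\sum_j\|\tilde p_j\|_1=O(nT)$ refreshes. Call the vectors $f=y_j-y_{j-2^\ell}$ in (R2) *increments*. There are at most $2N$ of them, and by the Cauchy–Schwarz inequality and (3),

$$\sum_f\|f\|^2\leqslant\sum_{2^\ell\leqslant N}2^\ell h\cdot12nT\leqslant24nT^2.\tag{10}$$

So (R2) causes at most $24nT^2/\delta^2$ refreshes. There are thus $\tilde O(n)$ steps and $\tilde O(n)$ refreshes.

*Deterministic computation.* Form $\tilde A\tilde A^T$ at cost $\tilde O(n^2d^{w-2})$. A refresh changes one component of $\tilde p$ and $\tilde u$, so $z_j$ and $r_j$ can be updated in $O(n)$ operations. Advancing $y_j$ and testing both rules costs $\tilde O(n)$ per step. This proves the first bound.

*Randomised computation.* We use two linear sketches. First, a logarithmic number of rows of independent random signs estimates $\|f\|^2$ within a factor $2$, for a fixed $f$, with failure probability any prescribed inverse power of $nk$ [14].

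The second sketch applies when $\|f\|^2\leqslant\nu\delta^2$, where $\nu\geqslant1$. It lists $\tilde O(\nu)$ indices, including every $i$ with $|f_i|\geqslant\delta$. Label the indices with $B=\lceil\log_2n\rceil$ binary digits. Give each index an independent random sign and an independent random bucket. The number of buckets is the least power of two not below $16\nu B$. For each bucket, digit position and digit value, record the signed sum of the corresponding components of $f$. Each bucket proposes one label, by choosing in every position the digit whose sum has the larger absolute value.

Suppose $|f_i|\geqslant\delta$. In each of the $2B$ sums of its bucket, the other indices contribute a term of mean square at most $\delta^2/(16B)$. By Chebyshev's inequality, with probability at least $1/2$ all these terms have absolute value below $\delta/2$. In that case $i$ is proposed. Taking $O(\log(nk))$ independent copies reduces the failure probability to any prescribed inverse power of $nk$.

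Stack into one matrix $S$ the identity, the first sketch, and the second sketch for $\nu=1,2,4,\dots,O(nT^2/\delta^2)$. This matrix has $\tilde O(n)$ rows and $\tilde O(1)$ nonzero entries per column. So $S\tilde A$ costs $\tilde O(nd)$. We have

$$Sy_j=(S\tilde A)Z_j+SY_j,\qquad Z_j=h\sum_{t<j}z_t,\qquad Y_j=h\sum_{t<j}(\tilde b-\tilde u_t).$$

Store all the $Z_j$. Each component of $SY_j$ is piecewise linear in $j$, and a refresh changes the slopes of only $\tilde O(1)$ components. Record these breakpoints. Any component of $Sy_t$, for any $t$ up to the present step, is then available in $\tilde O(d)$ operations. A refresh, including the update of $z_j$, has the same cost.

For (R1), compute at each refresh the step at which that index is next due. For (R2), estimate the norm of each increment $f$, choose a suitable $\nu=O(1+\|f\|^2/\delta^2)$, and test every listed index exactly. By (10), the total cost is $\tilde O(nd)$.

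The increments defined in Section 2 do not depend on the sketches. A union bound shows that the sketches succeed on all of them with probability at least $1-1/(nk)$. On that event the computation follows the long step exactly. A run that exceeds the stated bounds is stopped. $\square$

The next lemma saves the second factor $L$.

LEMMA 4. *Let $\beta\geqslant\log_2(d+1)$ be an integer. Suppose a rule produces a move from any approximation of the current tableau with entrywise error at most $2^{-4\beta}$. Suppose the entries of the moves are multiples of $2^{-\beta}$, and all entries of the moves and tableaux have absolute value at most $2^\beta$. Then the exact composite of $K$ successive moves can be computed from $O(K\beta)$ binary places of the first tableau, with $K$ calls of the rule and $\tilde O(nd^{w-1}K\beta)$ further bit operations.*

PROOF: A move acts linearly, and multiplies entrywise errors by at most $(d+1)2^{2\beta}\leqslant2^{3\beta}$. By (2), a composite of $t$ moves has entries of $O(t\beta)$ bits. Appending identity moves, we may suppose that $K$ is a power of two.

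We define a procedure of level $\ell$. Its input is the current tableau with error at most $2^{-4\beta2^\ell}$, written with $O(\beta2^\ell)$-bit entries. Its output is the exact composite of the next $2^\ell$ moves. At level $0$ it calls the rule. At level $\ell\geqslant1$ put $q=\beta2^{\ell-1}$, so that the input error is at most $2^{-8q}$, and proceed as follows.

1. Round the input to the nearest multiples of $2^{-4q}$. The error is now at most $2^{-4q}$. Call level $\ell-1$ and obtain a composite $\Theta_1$.
2. Apply $\Theta_1$ exactly to the *unrounded* input. The result approximates the new current tableau within $2^{3q}2^{-8q}=2^{-5q}$.
3. Round this result in the same way. The error is again at most $2^{-4q}$. Call level $\ell-1$ and obtain $\Theta_2$.
4. Return the composite of $\Theta_1$ and $\Theta_2$.

Apart from the two recursive calls, the work consists of one $n\times d$ by $d\times d$ product, one $d\times d$ product and $O(nd)$ other operations. All numbers have $O(q)$ bits, so this costs $\tilde O(nd^{w-1}\beta2^\ell)$. There are $K/2^\ell$ calls of level $\ell$, and summing over the levels gives the bound. $\square$

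PROOF OF THE MAIN THEOREM: By Lemma 1, the hypotheses of Lemma 2 hold when Step 2 is first reached. Suppose they hold at some execution of Step 2.

The vector $\tilde b+\tilde Az$ is within $1/64$ of $s^+$ in every component. Hence $1/2\leqslant E_{ii}s_i^+\leqslant2$ and $1/(50nT)\leqslant E_{ii}\leqslant16$. By Lemma 2, the vector $\frac32E^{-1}\lambda^+$ satisfies (1) for the new tableau, which is therefore centred. The singular values of $EA/32$ lie between $n^{-O(1)}$ and $1$. So Step 3 restores the hypotheses of Lemma 2.

Let $(A_0,b_0,c_0)$ be the first tableau, and let $(E,\gamma,U,x_k)$ be the composite after $k$ iterations. Then $\gamma=(3/2)^k$. If $\lambda'$ satisfies (1) for the last tableau, put $\lambda=E\lambda'/\gamma$ and $s=b_0+A_0x_k$. Both vectors are positive. Since $U$ is invertible,

$$A_0^T\lambda=c_0,\qquad s_i\lambda_i\geqslant\tfrac14\bigl(\tfrac23\bigr)^k,\qquad s^T\lambda\leqslant4n\bigl(\tfrac23\bigr)^k.\tag{11}$$

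In particular $x_k$ is feasible. For an optimal $x^*$,

$$c_0^T(x_k-x^*)=\lambda^T(s-b_0-A_0x^*)\leqslant\lambda^Ts.$$

Multiplication by $\Gamma$ gives the error bound.

There are $K=O(\log\kappa+k\log n)$ moves, each with entries of $O(\log n)$ bits. Every tableau is centred and has $\|A\|\leqslant1.1$, so $\|c\|=\|A^T\lambda\|\leqslant9n$. Lemma 4 therefore applies with $\beta=O(\log n)$, chosen so that $2^{-4\beta}\leqslant\varepsilon/2$. Rounding its approximations to multiples of $\varepsilon$ gives $\tilde A,\tilde b,\tilde c$.

Finding an orthogonalising move costs $\tilde O(nd^{w-1})$, and Lemma 3 bounds the cost of the $k$ long steps. Adding these costs to that of Lemma 4 proves (i). A union bound over the long steps proves (ii). $\square$

This proof gives (11), at the same cost, for every centred first tableau whose matrix satisfies Assumption 2 and whose entries can be read as in Assumption 3. The entries of $x_k$ have $\tilde O(k+\log\kappa)$ bits.

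PROOF OF THE COROLLARY: Here $A,b,c$ are the integer data. Put $\Delta=2^L$ and $M=2\Delta^2$, and consider

$$\min\{c^Tx+Mt\mid Ax+te\geqslant b,\ t\geqslant0,\ -\Delta\leqslant x_j\leqslant\Delta\text{ for all }j\}.\tag{12}$$

*Reduction to (12).* Suppose the given problem has an optimal value $l^*$. By Cramer's rule it has an optimal point with $\|x\|_\infty\leqslant\Delta$, and an optimal dual vector of $\ell_1$-norm at most $\Delta^2$. The objective of (12) is then at least $l^*+\Delta^2t$ on its feasible set. So every optimal solution of (12) has $t=0$ and solves the given problem.

Solving (12) with $c=0$ decides feasibility. A feasible problem is unbounded exactly when $\min\{c^Tx\mid Ax\geqslant0,\ c^Tx\geqslant-1\}$ is negative, and the minors of this problem are $2^{O(L)}$. It is thus enough to solve three problems of the form (12). Their failure probabilities can be lowered by a constant factor at no change in the bounds.

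*A centred start.* Take $x=0$ and $t=t_0=4\Delta^3$, and multiply the objective by $\gamma_0=(n+1)/(Mt_0)$. The vector $\eta=\gamma_0c-A^Te/t_0$ has $\|\eta\|_\infty\leqslant1/(2\Delta)$. Give the first $n+1$ constraints the multiplier $1/t_0$, and the constraints $\Delta\pm x_j\geqslant0$ the multipliers $1/\Delta\pm\eta_j/2$.

These multipliers are dual feasible, and every product of a slack and its multiplier lies in $[3/4,5/4]$. Dividing the two groups of rows by $t_0$ and $\Delta$ gives a centred tableau. Its matrix contains a nonsingular diagonal block with entries at least $1/t_0$. After the variables are scaled by a power of two, Assumption 2 holds with $\log\kappa=O(L)$.

*The optimal face.* Write the constraints of (12) as $A'x'\geqslant b'$, with $n'=O(n)$ rows. Expansion along the objective row, the right-hand side and the column of $t$ bounds all minors of its data by an explicit $\Delta'=2^{O(L)}$. Put $\mu=(2/3)^k/\gamma_0$. By (11), we obtain a point $x'$ with slack $s$ for which some dual feasible $\lambda$ satisfies $s_i\lambda_i\geqslant\mu/4$ and $s^T\lambda\leqslant4n'\mu$.

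For any optimal slack $s^*$ and optimal dual vector $\lambda^*$, orthogonality gives

$$\lambda^Ts^*+s^T\lambda^*=s^T\lambda\leqslant4n'\mu.$$

In particular both optimal faces are bounded. Let $J$ be the set of constraints that are tight on the whole primal optimal face. If $i\notin J$, some optimal vertex has $s_i^*\geqslant1/\Delta'$. If $i\in J$, strict complementarity [18] gives a dual optimal vertex with $\lambda_i^*\geqslant1/\Delta'$. Hence

$$s_i\geqslant\frac1{16n'\Delta'}\quad(i\notin J),\qquad s_i\leqslant4n'\Delta'\mu\quad(i\in J).$$

For a suitable $k=O(L)$, these inequalities identify $J$.

The system $A'_J\xi=s_J$ is consistent, and a basic solution satisfies $\|\xi\|_\infty\leqslant4(d+1)n'\Delta'^2\mu$. Increasing $k$ by $O(L)$, we ensure that $x'-\xi$ satisfies the constraints outside $J$. It satisfies those in $J$ with equality, and so it is optimal.

*Computing $\xi$.* Modulo a prime, a maximal nonsingular submatrix, its determinant and the solution of the associated system can be found in $O(nd^{w-1})$ field operations [15]. We omit the finitely many primes that divide a denominator of the bilinear scheme. A nonzero minor has at most $\log_2\Delta'$ prime factors, so $O(L)$ primes reveal a maximal nonsingular submatrix of $A'_J$ over the rationals.

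After the denominator of $s_J$ is cleared, the determinants in Cramer's rule have $\tilde O(L)$ bits. They can be recovered from $\tilde O(L)$ small primes modulo which this submatrix is nonsingular. Simultaneous reduction and Chinese remaindering take quasi-linear time [16]. The rounding therefore costs $\tilde O(nd^{w-1}L)$ bit operations. $\square$

REMARK. In part (ii) of the Main Theorem, the factor $d^{w-2}$ arises only from matrix products with two dimensions equal to $d$ and the third at most $n$. Lotti and Romani [17] showed that for every $\alpha>0$ such products take $O(nd^{1+\alpha})$ operations once $n\geqslant d^{C(\alpha)}$. In that range the bound (ii) becomes $\tilde O(nd^{1+\alpha}(k+\log\kappa))$. For $\kappa=1$ this is within a factor $\tilde O(d^\alpha)$ of the cost of reading $k$ bits of each entry of $A$.
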